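\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tod}{\stackrel{\mathrm{d}}{\to}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\poi}{\mathrm{Poi}_+}
\newcommand{\bsx}{\boldsymbol{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Radial functions with a convergent mean dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the ways in which the mean dimension of a radial function
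$\phi(\Vert\bsx\Vert)$ on $\real^d$ can converge as $d\to\infty$ with $\phi$ held fixed.
We assume a regularity condition on $\phi$ or, for Gaussian inputs, only uniform
integrability of the dimension distribution. Convergence of the mean then forces that
whole distribution to approach a zero-truncated Poisson law, and forces $\phi$ to be
locally exponential or linear at infinity, unless the limit is one of the numbers
$7.058,\ 13.343,\ 19.629,\dots$. Each of these is a true exception. It is attained by a
damped cosine for which the share of variance at every interaction order oscillates
forever. For Gaussian inputs we also give a necessary and sufficient condition for
convergence that covers all radial basis functions positive definite in every
dimension, and we find the exact range of the oscillation in Keister's function.
\end{abstract}

\section{Introduction}

A single profile $\phi$ defines a radial function $f_d(\bsx)=\phi(\Vert\bsx\Vert)$ in every
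dimension $d$. When $\bsx$ has independent components, the functional ANOVA divides the
variance of $f_d$ among interactions of orders $1$ through $d$. The shares form the
dimension distribution of \cite{owen:2003}. Its mean $\nu_d$ is the mean dimension, which
is easy to estimate and is used to judge whether quasi-Monte Carlo sampling is likely
to work well.

\cite{hoyt:owen:2023} examined three kinds of radial basis function (RBF) and saw three
behaviors. They proved that $\nu_d\to1$ for generalized multiquadrics. They showed that
a Gaussian RBF reaches any mean dimension in $(1,d)$ when its scale is tuned to $d$. For
the integrand $\cos(\Vert\bsx\Vert/2)$, based on \cite{keis:1996}, they found by computation
that $\nu_d$ swings between about $1$ and about $2$, and they gave a heuristic explanation.
These examples raise a question that does not seem to have been asked.
For which fixed profiles does the mean dimension settle down, and what does the ANOVA
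look like when it does?

One would not expect the mean of a distribution to say much about the rest of it. Here it
says nearly everything. Under the assumptions of Section~\ref{sec:assume}, suppose that
$\nu_d\to\nu=\lambda/(1-e^{-\lambda})$. We show that the share of variance of order $k$
converges to $\lambda^k/(k!(e^\lambda-1))$ for every $k$, provided that $\nu$ avoids a sequence
$$
\nu_1^*\doteq7.058,\quad \nu_2^*\doteq13.343,\quad \nu_3^*\doteq19.629,\quad\dots,\quad
\nu_n^*=2\pi n+\frac\pi4+O\Bigl(\frac1n\Bigr).
$$
These numbers do not depend on the distribution of the inputs, and the conclusion fails at
every one of them.

For instance, let $\bsx\sim\dnorm(0,I)$. There are constants $a\doteq2.585$ and $b\doteq2.725$
such that the mean dimension of
\begin{align}\label{eq:damped}
e^{-a\Vert\bsx\Vert}\cos(b\Vert\bsx\Vert)
\end{align}
converges to $\nu_1^*$. Yet for every $k$, the share of variance of order $k$ keeps moving
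between nearly zero and about twice its Poisson value. We prove that every exception
looks locally like an exponential times a cosine, with parameters determined by $n$ up to sign.

The reason for this rigidity is that $\Vert\bsx\Vert$ is approximately Gaussian with a
constant variance and a mean that drifts slowly to infinity. Raising $d$ slides a fixed
Gaussian window along $\phi$. That leads us to find all functions $\psi$ for which
\begin{align}\label{eq:poincare}
\e(\psi'(t+Z)^2)=\nu\,\var(\psi(t+Z))\quad\text{for all $t\in\real$},
\end{align}
where $Z\sim\dnorm(0,1)$. The case $\nu=1$ is the case of equality in the inequality of
\cite{cher:1981}. We have not seen~\eqref{eq:poincare} studied for $\nu>1$, and most
of our work goes into solving it.

Several ingredients are known. The passage from ANOVA terms of a symmetric statistic to
Hermite expansions goes back to \cite{rubi:vita:1980} and \cite{dynk:mand:1983}.
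The value $\lambda/(1-e^{-\lambda})$ is what the formula of \cite{owen:2003} gives for a
product of many nearly constant factors. Mean dimension for ridge functions, which
also reduce to one Gaussian variable, is studied by \cite{hoyt:owen:2020}.
Our use of limits of translates follows the theory of regular variation
\citep{bing:gold:teug:1987}. We turn~\eqref{eq:poincare} into a differential equation
of infinite order. Linear equations of that kind can be solved by the Borel transform
\citep{carl:prad:reye:2014}. Ours is quadratic, and we add an idea from Wiman--Valiron
theory \citep{haym:1974}, that an entire function resembles an exponential near points where
it is large.

The paper is organized as follows. Section~\ref{sec:notation} has notation and constructs the
exceptional values. Section~\ref{sec:main} presents the solution of~\eqref{eq:poincare} and our
main theorem, and considers what survives under weaker conditions. Section~\ref{sec:pd}
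gives a criterion for convergence that covers multiquadric, Mat\'ern and Gaussian RBFs.
Section~\ref{sec:keister} treats Keister's function and the function~\eqref{eq:damped}.
Section~\ref{sec:discussion} has some discussion. The longer proofs are in three appendices.

\section{Notation and elementary results}\label{sec:notation}

Throughout, $Z\sim\dnorm(0,1)$, and $C$ is a constant that can change from line to line.

\subsection{Radial functions}

The components $x_j$ of $\bsx\in\real^d$ are independent with one common distribution. We
assume that $\var(x_1^2)>0$ and that $\e(\exp(\epsilon x_1^2))<\infty$ for some $\epsilon>0$. Put
$$
\mu=\e(x_1^2),\quad \beta=\sqrt{\frac{\var(x_1^2)}{4\mu}},\quad r_d=\sqrt{\mu d}
\quad\text{and}\quad t_d=\frac{r_d}\beta .
$$
Then $t_d\to\infty$ and $t_{d+1}-t_d\to0$. By the delta method,
$Y_d=(\Vert\bsx\Vert-r_d)/\beta\tod Z$. By Gaussian inputs we mean $x_j\sim\dnorm(0,1)$, and then
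$\mu=1$ and $\beta^2=1/2$.

The profile $\phi$ is real and measurable. We assume that $f_d(\bsx)=\phi(\Vert\bsx\Vert)$ has
variance $\sigma_d^2\in(0,\infty)$ for all large $d$, and we consider only those $d$.
The part of $\phi$ that matters in dimension $d$ is described by the local profile
$$
\psi_d(y)=\frac{\phi(r_d+\beta y)-\e(f_d(\bsx))}{\sigma_d},\quad y>-t_d,
$$
which we set to zero for $y\le -t_d$. Convergence of local profiles means convergence in $L^2$
on bounded intervals, that is, in the metric
$\sum_{m\ge1}2^{-m}\min(1,\Vert\psi-\tilde\psi\Vert_{L^2[-m,m]})$.
A \emph{limit profile} is a limit of $\psi_d$ along a sequence of dimensions tending to infinity.

\subsection{ANOVA and Hermite expansions}

Let $\sigma^2_{d,u}$ for nonempty $u\subseteq\{1,\dots,d\}$ be the ANOVA variance components of $f_d$
\citep{efro:stei:1981}. The dimension distribution is the law of a random variable $D_d$ with
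$$
\Pr(D_d=k)=\frac1{\sigma_d^2}\sum_{|u|=k}\sigma^2_{d,u},
$$
and $\nu_d=\e(D_d)$. Let $\bsx^\rho$ be obtained from $\bsx$ by resampling each component independently
with probability $1-\rho$, and let $\bsx'$ be obtained by resampling only $x_1$.
Orthogonality of the ANOVA terms gives the standard identities
\begin{align}\label{eq:identities}
\e(\rho^{D_d})=\mathrm{Corr}(f_d(\bsx),f_d(\bsx^\rho))\quad\text{and}\quad
\nu_d=\frac d{2\sigma_d^2}\,\e\bigl((f_d(\bsx)-f_d(\bsx'))^2\bigr).
\end{align}
The second is equation (2.2) of \cite{hoyt:owen:2020} for a symmetric function.

Let $h_k$ be the orthonormal Hermite polynomials. If $0<\var(\psi(Z))<\infty$, then we let
$H(\psi)$ be a random variable with
$$
\Pr(H(\psi)=k)=\frac{\e(\psi(Z)h_k(Z))^2}{\var(\psi(Z))},\quad k\ge1.
$$
Its mean is finite if and only if $\psi$ has a weak derivative with $\e(\psi'(Z)^2)<\infty$, and then
$\e(H(\psi))=\e(\psi'(Z)^2)/\var(\psi(Z))$. We say that $\psi$ is standardized if $\psi(Z)$ has
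mean $0$ and variance $1$.

Now suppose that $\e(\psi(t+Z)^2)<\infty$ for all $t\in\real$, and write
$$
U(t)=\e(\psi(t+Z))\quad\text{and}\quad V(t)=\var(\psi(t+Z)).
$$
Then $V$ is continuous, $U$ extends to an entire function, and
$\e(\psi(t+Z)h_k(Z))=U^{(k)}(t)/\sqrt{k!}$. In particular $U$ determines $\psi$, and
\begin{align}\label{eq:hermite}
V(t)=\sum_{k\ge1}\frac{U^{(k)}(t)^2}{k!},\qquad
\Pr\bigl(H(\psi(t+\cdot))=k\bigr)=\frac{U^{(k)}(t)^2}{k!\,V(t)}.
\end{align}

\subsection{The exceptional values}

For $\lambda>0$, the zero-truncated Poisson law $\poi(\lambda)$ puts mass
$\lambda^k/(k!(e^\lambda-1))$ on $k\ge1$. We take $\poi(0)$ to be the point mass at $1$.
The mean of $\poi(\lambda)$ is $N(\lambda)$, where
$$
N(w)=\frac{w}{1-e^{-w}},\qquad N(0)=1.
$$
The function $N$ increases strictly from $0$ to $\infty$ on $\real$. We also use it for complex $w$.

\begin{proposition}\label{prop:exceptional}
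The solutions of $N(w)=N(|w|)$ with $\Im w>0$ form a sequence $w_1,w_2,\dots$ with
$2\pi n<\Im w_n<2\pi n+\pi/4$ and $-\log2<\Re w_n<0$. The numbers $\nu_n^*=N(|w_n|)$ are strictly
increasing, and $\nu_n^*=2\pi n+\pi/4+O(1/n)$.
\end{proposition}
\begin{proof}
The equation says that $e^{-w}=m(w)$, where $m(w)=1-(1-e^{-|w|})w/|w|$.
By Lemma~\ref{lem:zeros} in Appendix~\ref{sec:zeros}, with $\nu=N(|w|)$, a solution has $\Re w<0$ and
$2\pi n<\Im w<2\pi n+\pi/2$ for some $n\ge1$. It is therefore a fixed point of
\begin{align}\label{eq:iteration}
w\mapsto 2\pi in-\operatorname{Log}m(w)
\end{align}
in the closed convex set $\{\Re w\le0,\ \Im w\ge2\pi n\}$. Conversely, every fixed point is a solution.
On this set $\Re m\ge1$, $-1<\Im m<0$ and $1<|m|<2$. So~\eqref{eq:iteration} maps the set into the stated
rectangle. There $m$ has Lipschitz constant at most $1/(2\pi)$, and $\operatorname{Log}$ has Lipschitz
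constant $1$ on $\{\Re m\ge1\}$, so there is exactly one fixed point. The rectangles show that $|w_n|$
increases. Finally $m(w_n)=1-i+O(1/n)$, so $\Im w_n=2\pi n+\pi/4+O(1/n)$, and
$\nu_n^*=\Im w_n+O(1/n)$.
\end{proof}

Iterating~\eqref{eq:iteration} gives $w_1\doteq-0.372+7.042i$ and the values quoted in the
introduction. No proof below relies on these decimal values.

\section{Convergent mean dimension}\label{sec:main}

\subsection{Assumptions}\label{sec:assume}

We call $\phi$ \emph{regular} if $\phi\in C^1[0,\infty)$ and there is a function $A(r)>0$ with two
properties. First,
\begin{align}\label{eq:regular}
|\phi'(r+h)|\le CA(r)e^{C|h|}\quad\text{for $r\ge0$ and $h\ge-r$}.
\end{align}
Second, every sequence $r\to\infty$ has a subsequence along which $h\mapsto\phi'(r+h)/A(r)$
converges locally uniformly to a function that is not identically zero. Multiquadrics $(1+r^2)^p$ with
$p\ne0$, exponentials and damped cosines are all regular, as Proposition~\ref{prop:examples} shows.

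Our main result holds under either one of these conditions.
\begin{itemize}
\item[(R)] The profile $\phi$ is regular.
\item[(G)] The inputs are Gaussian and the variables $D_d$ are uniformly integrable.
\end{itemize}
Condition (G) does not require $\phi$ to be smooth or even continuous. It holds whenever
the mean square dimension $\e(D_d^2)$ is bounded. Some results need only the following weaker version,
which for Gaussian inputs holds whenever $\nu_d$ is bounded.
\begin{itemize}
\item[(G$_0$)] The inputs are Gaussian and the variables $D_d$ are tight.
\end{itemize}

\subsection{Main result}

The next two lemmas, proved in Appendix~\ref{sec:profiles}, replace the dimension by a
location parameter.

\begin{lemma}\label{lem:compact}
Assume {\rm(R)} or {\rm(G$_0$)}. Every sequence of dimensions tending to infinity has a subsequence along
which $\psi_d$ converges to a standardized $\psi$ and $D_d\tod H(\psi)$.
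Under {\rm(R)} or {\rm(G)} we also have $\nu_d\to\e(H(\psi))<\infty$ along that subsequence, and
under {\rm(R)} we have $\psi_d'\to\psi'$ locally uniformly.
\end{lemma}

\begin{lemma}\label{lem:translate}
Assume {\rm(R)} or {\rm(G$_0$)}. Suppose that $d_n\to\infty$, that $\psi_{d_n}\to\psi$ and that
$t_{d_n'}-t_{d_n}\to t\in\real$. Then $\e(\psi(t+Z)^2)<\infty$,
$$
\psi_{d_n'}\to\frac{\psi(t+\cdot)-U(t)}{\sqrt{V(t)}}\quad\text{and}\quad
\frac{\sigma_{d_n'}}{\sigma_{d_n}}\to\sqrt{V(t)}.
$$
Consequently every standardized translate of a limit profile is a limit profile, the set of
limit profiles is connected, and $\log\sigma_d=O(\sqrt d)$.
\end{lemma}

So if $\nu_d\to\nu$ under (R) or (G), then every limit profile solves~\eqref{eq:poincare}. The
solutions are as follows. The proof is in Appendix~\ref{sec:rigidity}.

\begin{theorem}\label{thm:rigidity}
Let $\psi:\real\to\real$ have $0<\var(\psi(t+Z))<\infty$ for all $t\in\real$, and let $\nu=N(\lambda)$
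with $\lambda\ge0$. Then~\eqref{eq:poincare} holds if and only if $\psi(y)$ is almost everywhere
an affine function of
\begin{itemize}
\item[\rm(i)] $y$, where $\nu=1$, or
\item[\rm(ii)] $e^{\zeta y}$, where $\nu>1$ and $\zeta=\pm\sqrt\lambda$, or
\item[\rm(iii)] $\Re(e^{i\theta+\zeta y})$, where $\theta\in\real$, $\nu=\nu_n^*$ and $\zeta^2=w_n$ for some $n\ge1$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:main}
Assume {\rm(R)} or {\rm(G)}, and suppose that $\nu_d\to\nu=N(\lambda)$. Then exactly one of the following holds.
\begin{itemize}
\item[\rm(a)] There is a real $\zeta$ with $\zeta^2=\lambda$ such that $\psi_d$ converges to an affine function
of $e^{\zeta y}$, or of $y$ if $\zeta=0$. In this case $D_d\tod\poi(\lambda)$.
\item[\rm(b)] For some $n$ we have $\nu=\nu_n^*$, and there is a $\zeta$ with $\zeta^2=w_n$ such that
every limit profile is an affine function of $\Re(e^{i\theta+\zeta y})$ for some $\theta$. In this case,
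for every $k\ge1$,
$$\liminf_{d\to\infty}\Pr(D_d=k)=0<\limsup_{d\to\infty}\Pr(D_d=k).$$
\end{itemize}
In both cases $(\log\sigma_d)/t_d\to\Re\zeta$. For any of our input distributions, case {\rm(a)} occurs for every
$\nu\ge1$ and case {\rm(b)} occurs for every $n\ge1$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:compact} and~\ref{lem:translate}, the limit profiles form a nonempty connected set of
standardized solutions of~\eqref{eq:poincare}. By Theorem~\ref{thm:rigidity}, the standardized solutions consist
of at most four functions of types (i) and (ii) and, if $\nu=\nu_n^*$, of two closed curves parameterized by $\theta$,
one for each square root of $w_n$. These pieces are compact and disjoint, so all limit profiles lie in one of them.

If that piece is a single function, then $\psi_d$ converges to it. Here $U^{(k)}=\zeta^{k-1}U'$,
so~\eqref{eq:hermite} and Lemma~\ref{lem:compact} give $D_d\tod\poi(\zeta^2)$. If the piece is a curve, then
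each $U^{(k)}$ with $k\ge1$ vanishes at some real points but not at all of them. Because standardized translates are
limit profiles, \eqref{eq:hermite} gives the claim in (b).

Let $\tau=1$ in case (a) and $\tau=2\pi/|\Im\zeta|$ in case (b). For every limit profile,
$\psi(\tau+\cdot)-e^{\tau\Re\zeta}\psi$ is constant, so $V(\tau)=e^{2\tau\Re\zeta}$.
Let $L(t)=\log\sigma_d$ for the first $d$ with $t_d\ge t$. Lemma~\ref{lem:translate}, applied along subsequences,
shows that $L(t+\tau)-L(t)\to\tau\Re\zeta$ as $t\to\infty$. Since $L$ is locally bounded, summing these increments gives
$L(t)/t\to\Re\zeta$. Examples of both cases are in Section~\ref{sec:keister}.
\end{proof}

\begin{corollary}\label{cor:variance}
Assume {\rm(R)} or {\rm(G)}, and suppose that $\liminf_{d\to\infty}|\log\sigma_d|/\sqrt d=0$.
Then either $\nu_d\to1$ or $\nu_d$ has no limit.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:main}, $\Re\zeta=0$ only when $\nu=1$, because $w_n$ is not real.
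\end{proof}

The corollary applies whenever the variance stays between two powers of $d$. Multiquadrics take the first
alternative and Keister's function takes the second. No modification of Keister's profile within this class can
make the mean dimension converge to $2$.

\subsection{Weaker conditions}

If the whole dimension distribution converges, then there are no exceptional values and uniform integrability
is not needed.

\begin{proposition}\label{prop:law}
Suppose that $\phi$ is regular or that the inputs are Gaussian. If $D_d$ converges in distribution to a
finite random variable, then the limit law is $\poi(\lambda)$ for some $\lambda\ge0$.
\end{proposition}
\begin{proof}
Either (R) or (G$_0$) holds. Let $\pi_k$ be the limiting probabilities and take any limit profile.
By Lemmas~\ref{lem:compact} and~\ref{lem:translate}, $U^{(k)}(t)^2=k!\,\pi_kV(t)$ for all $t$ and $k\ge1$.
Since $U$ is not constant, $\pi_1>0$ and $U'$ has no real zeros. Then $U''/U'$ is continuous with a constant
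square, so it is a constant $\zeta$. Hence $\pi_k$ is proportional to $\zeta^{2k-2}/k!$.
\end{proof}

In Theorem~\ref{thm:main}, on the other hand, (G) cannot be relaxed to (G$_0$). Take Gaussian inputs and
$$
\phi(r)=r+c\int_0^r\cos(s^{3/2})\rd s .
$$
The integral converges as $r\to\infty$, so $\var(f_d(\bsx)-\Vert\bsx\Vert)\to0$. Thus $\sigma_d^2\to1/2$ and
$D_d\tod1$, just as for $\Vert\bsx\Vert$. Let $R$ be the norm of $(x_2,\dots,x_d)$. Both $\Vert\bsx\Vert$ and
$\Vert\bsx'\Vert$ are $R+O_p(d^{-1/2})$, while $\phi'$ is bounded and $\phi''(r)=O(r^{1/2})$. Therefore
$$
\sqrt d\,(f_d(\bsx)-f_d(\bsx'))-\phi'(R)(x_1^2-x_1'^2)/2\to0
$$
in probability, and in $L^2$ because fourth moments are bounded. The density of $R-\sqrt d$ converges in $L^1$ while
the frequency of the cosine grows, so $\e(\phi'(R)^2)\to1+c^2/2$. By~\eqref{eq:identities}, $\nu_d\to1+c^2/2$.
The excess over $1$ comes from a vanishing share of the variance at very high orders.

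\section{Positive definite RBFs and multiquadrics}\label{sec:pd}

For many RBFs used in interpolation there is no need to check (R) or (G). Write $\phi(r)=g(r^2)$ and suppose that
\begin{align}\label{eq:logconvex}
g\in C^2(0,\infty),\ \text{and $|g'|$ is positive, nonincreasing and log-convex.}
\end{align}
By Schoenberg's theorem \citep[Theorem 3.8]{fass:2007}, a continuous radial function that is strictly positive
definite in every dimension is a scale mixture of Gaussians. Then~\eqref{eq:logconvex} follows from H\"older's
inequality. It also holds for $(a+r^2)^p$ with $a\ge0$ and nonzero $p\le1$, and for $\log(a+r^2)$.

\begin{theorem}\label{thm:pd}
Let the inputs be Gaussian and assume~\eqref{eq:logconvex}. Then $\nu_d$ has a finite limit if and only if
$$
\kappa=-\lim_{r\to\infty}\frac{\log|\phi'(r)|}r
$$
exists and is finite. In that case $\nu_d\to N(\kappa^2/2)$ and $D_d\tod\poi(\kappa^2/2)$.
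\end{theorem}
\begin{proof}
Replace $\phi$ on $[0,1]$ by its tangent line at $1$. From the $\chi_{(d)}$ density, the mean squared change in
$f_d$ is $O(2^{-d/2}/\Gamma(d/2))$. If either version of $\phi$ has bounded $\nu_d$, then it has
$\log\sigma_d=O(\sqrt d)$ by Lemma~\ref{lem:translate}. The two dimension distributions then differ by $o(1/d)$ in
total variation, and their means differ by $o(1)$. So we may work with the modified profile.

The function $W=-\log|g'|$ is concave and nondecreasing, and for $r>1$,
$$
\phi''(r)/\phi'(r)=1/r-2rW'(r^2).
$$
If this ratio is bounded, then $\log|\phi'|$ is Lipschitz on $[0,\infty)$ and $\phi$ is regular with $A=|\phi'|$.

Suppose that $\kappa$ exists and is finite, so that $W(s)/\sqrt s\to\kappa$. By concavity, $W'(s)$ lies between the
slopes of the chords over $[s/c,s]$ and $[s,cs]$ for $c>1$. Letting $s\to\infty$ and then $c\downarrow1$ gives
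$2\sqrt sW'(s)\to\kappa$. Hence $\phi''/\phi'\to-\kappa$. So $\phi$ is regular and every limit profile has $\psi'(y)$
proportional to $e^{-\beta\kappa y}$. Lemma~\ref{lem:compact} gives the stated limits.

Conversely, suppose that $\nu_d$ has a finite limit, so that (G$_0$) holds. No limit profile is constant, so there are
$B,\epsilon>0$ with $\max_{|y|\le B}|\psi_d'(y)|\ge\epsilon$ for all large $d$. Since $\log\sigma_d=O(\sqrt d)$, it follows
that $|\phi'(r)|\ge e^{-C\sqrt d}$ at some $r$ within $B$ of $\sqrt d$. As $W$ is monotone, $W(s)=O(\sqrt s)$. Then
$$
0\le W'(s)\le\frac{W(s)-W(1)}{s-1}=O(s^{-1/2}),
$$
and so $\phi$ is regular. Its limit profiles are monotone, so case (a) of Theorem~\ref{thm:main} holds, and $\psi_d'$
converges locally uniformly to a nonzero multiple of $e^{\zeta y}$. Therefore
$\log|\phi'(r+1)|-\log|\phi'(r)|\to\zeta/\beta$ as $r\to\infty$, which gives $\kappa=-\zeta/\beta$.
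\end{proof}

Multiquadrics have $\kappa=0$. A Gaussian RBF with a fixed scale has $\kappa=\infty$. The Mat\'ern RBFs lie between
them. With smoothness $\alpha$ and inverse length scale $\vartheta$ they have
$\phi'(r)\sim-Cr^{\alpha-1/2}e^{-\vartheta r}$, so their mean dimension tends to $N(\vartheta^2/2)$ whatever the smoothness.
For $e^{-\Vert\bsx\Vert}$ the limit is about $1.27$.

\section{Keister's function and damped versions}\label{sec:keister}

One formula covers all of our remaining examples.

\begin{proposition}\label{prop:examples}
Let $\phi\in C^1[0,\infty)$ satisfy $\phi'(r)=r^p(\Re(ce^{\gamma r})+o(e^{r\Re\gamma}))$ as $r\to\infty$. Here
$p\in\real$, $\gamma\in\cplx$ and $c\in\cplx\setminus\{0\}$, with $c$ real if $\gamma$ is real. Then $\phi$ is regular.
Put $w=\beta^2\gamma^2$, $\lambda=|w|$ and $\theta_d=\arg c+r_d\Im\gamma+(\Im w)/2$. Then
\begin{align*}
\Pr(D_d=k)&=\frac{\lambda^{k-1}+\Re(e^{2i\theta_d}w^{k-1})}{k!\,\Lambda_d}+o(1),\quad\text{and}\\
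\nu_d&=\frac{e^\lambda+\Re(e^{2i\theta_d}e^w)}{\Lambda_d}+o(1),\quad\text{where}\quad
\Lambda_d=\frac{e^\lambda-1}\lambda+\Re\Bigl(e^{2i\theta_d}\,\frac{e^w-1}w\Bigr).
\end{align*}
The two quotients in $\Lambda_d$ are read as $1$ when $\gamma=0$.
\end{proposition}
\begin{proof}
Take $A(r)=(1+r)^pe^{r\Re\gamma}$. Then $|\phi'|\le CA$ and $\log A$ is Lipschitz, which gives~\eqref{eq:regular}.
Along a sequence on which $e^{ir\Im\gamma}\to\omega$, the ratio $\phi'(r+h)/A(r)$ tends to $\Re(c\omega e^{\gamma h})$
locally uniformly. So $\phi$ is regular.

Now take a subsequence as in Lemma~\ref{lem:compact} on which $e^{i\theta_d}\to e^{i\theta}$, and put $\zeta=\beta\gamma$.
Because $\e(e^{\zeta Z})=e^{w/2}$, the limit profile has $U'(t)$ proportional to $\Re(e^{i\theta+\zeta t})$.
So $U^{(k)}(0)^2$ is proportional to $\lambda^{k-1}+\Re(e^{2i\theta}w^{k-1})$. Both formulas follow along this subsequence
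from~\eqref{eq:hermite}, and every sequence of dimensions has such a subsequence.
\end{proof}

Real values of $\gamma$ give case (a) of Theorem~\ref{thm:main} with any $\lambda\ge0$.

For Keister's function $\cos(\Vert\bsx\Vert/2)$ with Gaussian inputs, $c=\gamma=i/2$ and $\lambda=-w=1/8$. We get
$$
\nu_d=\lambda\,\frac{e^\lambda-e^{-\lambda}\cos\sqrt d}{e^\lambda-1-(1-e^{-\lambda})\cos\sqrt d}+o(1).
$$
The limit points of $\nu_d$ therefore fill the interval
$$
[\lambda\coth\lambda,\ \lambda\coth(\lambda/2)]\doteq[1.0052,\ 2.0026].
$$
This proves that the oscillation computed by \cite{hoyt:owen:2023} for $d\le1000$ continues for all $d$. It also explains
why their troughs and peaks lie slightly above $1$ and $2$.

To see where the exceptions come from, note that $(e^w-1)/w=e^w/N(w)$. The numerator of $\nu_d$ and its denominator
$\Lambda_d$ each have a steady part and an oscillating part. The steady parts have ratio $N(\lambda)$, and the complex
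amplitudes of the oscillating parts have ratio $N(w)$. These agree when $w=w_n$. So for
$\phi(r)=\Re(e^{\gamma r})$ with $\beta^2\gamma^2=w_n$ we have $\nu_d\to\nu_n^*$, while
$$
\Pr(D_d=k)=\frac{\lambda^k}{k!\,(e^\lambda-1)}\cdot
\frac{1+\cos(2\theta_d+(k-1)\arg w_n)}{1+e^{-\lambda}\Re(e^{2i\theta_d+w_n})}+o(1).
$$
This is case (b) of Theorem~\ref{thm:main}. The function~\eqref{eq:damped} has $n=1$ and $a+ib=\sqrt{2w_1}$.

\section{Discussion}\label{sec:discussion}

\cite{hoyt:owen:2023} argue that basis functions are most useful in high dimensions when their mean dimension stays
bounded without collapsing to $1$. Theorem~\ref{thm:pd} shows that Mat\'ern RBFs do this with no tuning to $d$.
Theorem~\ref{thm:main} shows how little freedom a fixed profile leaves. Under its assumptions, a limiting mean dimension
below $\nu_1^*$ determines the limiting share of every order. For example, the additive share must be $\lambda/(e^\lambda-1)$.

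It is essential that $\phi$ be fixed. If the profile may change with $d$, then for Gaussian inputs the expansion in
Appendix~\ref{sec:profiles} produces any limit law on the positive integers. We have taken the inputs to be
identically distributed with light tails, and we have not obtained rates of convergence. In those respects the
multiquadric theorems of \cite{hoyt:owen:2023} say more than ours. We do not know whether uniform integrability
alone suffices in Theorem~\ref{thm:main} when the inputs are not Gaussian.

\appendix

\section{Limit profiles}\label{sec:profiles}

\begin{proof}[Proof of Lemma~\ref{lem:compact} under {\rm(R)}]
The variables $Y_d$ are sub-Gaussian uniformly in $d$ \citep[Theorem 3.1.1]{vers:2018}. Thus
$\sup_d\e(e^{c|Y_d|})<\infty$ for every $c$. Let
$$
g_d(y)=\frac{\phi(r_d+\beta y)-\phi(r_d)}{\beta A(r_d)},\quad y\ge-t_d .
$$
Then $|g_d|$ and $|g_d'|$ are at most $Ce^{C|y|}$. Along a subsequence, $g_d\to g$ and $g_d'\to g'$ locally uniformly,
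where $g$ is not constant. The mean and variance of $g_d(Y_d)$ tend to those of $g(Z)$. So $\psi_d$ and $\psi_d'$
converge locally uniformly to the standardized version $\psi$ of $g$ and to $\psi'$.

Let $Y_d^\rho$ and $Y_d'$ be the values of $Y_d$ at $\bsx^\rho$ and $\bsx'$. By the central limit theorem and the delta
method, $(Y_d,Y_d^\rho)$ tends in distribution to a standard Gaussian pair $(Z,Z^\rho)$ with correlation $\rho$.
By~\eqref{eq:identities} and Mehler's formula,
$$
\e(\rho^{D_d})\to\e(\psi(Z)\psi(Z^\rho))=\e(\rho^{H(\psi)}),\quad0<\rho<1.
$$
Therefore $D_d\tod H(\psi)$.

For the mean, write $\nu_d=\e(\Delta_d^2J_d^2)/2$, where $J_d$ is the average of $\psi_d'$ between $Y_d$ and $Y_d'$, and
$$
\Delta_d=\sqrt d\,(Y_d-Y_d')=\frac{\sqrt d\,(x_1^2-x_1'^2)}{\beta(\Vert\bsx\Vert+\Vert\bsx'\Vert)}.
$$
The pair $(\Delta_d,J_d)$ tends in distribution to $((x_1^2-x_1'^2)/(2\beta\sqrt\mu),\psi'(Z))$. The components of this limit are
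independent and the first has second moment $2$. Each moment of $J_d$ is bounded in $d$. So is each moment of
$\Delta_d$. Indeed $|\Delta_d|\le C|x_1^2-x_1'^2|$ when $\sum_{j\ge2}x_j^2\ge\mu d/2$. The complementary event is independent
of $(x_1,x_1')$ and has exponentially small probability, and on it $|\Delta_d|\le C\sqrt d\,|x_1-x_1'|$.
Hence $\nu_d\to\e(\psi'(Z)^2)=\e(H(\psi))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact} under {\rm(G$_0$)}]
Let $\ell_{k,d}$ be the orthonormal polynomials, with positive leading coefficients, of the variable
$$
X_d=\frac{\Vert\bsx\Vert^2-d}{\sqrt{2d}}=Y_d+\frac{Y_d^2}{\sqrt{8d}}.
$$
They are rescaled Laguerre polynomials and are complete. So $\psi_d(Y_d)=\sum_{k\ge1}a_{k,d}\ell_{k,d}(X_d)$ with
$\sum_ka_{k,d}^2=1$. Let $K_d$ equal $k$ with probability $a_{k,d}^2$.

The generating function of the Laguerre polynomials gives
$$
L_k^{(d/2-1)}(\Vert\bsx\Vert^2/2)=\sum_{k_1+\dots+k_d=k}\ \prod_{j=1}^dL_{k_j}^{(-1/2)}(x_j^2/2).
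$$
Products with different multi-indices are orthogonal. Each belongs to the ANOVA term for $u=\{j:k_j>0\}$ and has mean square
$\prod_j\Gamma(k_j+1/2)/(\Gamma(1/2)k_j!)$. For fixed $k$ these weights are proportional to the probabilities of the color counts
in $k$ draws from a P\'olya urn that starts with weight $1/2$ on each of $d$ colors. So we may take $D_d$ to be the number of
distinct colors in the first $K_d$ draws, with the urn independent of $K_d$. For fixed $m$, the first $m$ draws have distinct colors
with probability tending to one. On that event $\min(D_d,m)=\min(K_d,m)$. Thus $K_d$ is tight and has the same limit laws as $D_d$.

Tightness makes the vectors $(a_{k,d})_{k\ge1}$ relatively compact in $\ell^2$. Along a subsequence they converge to a unit vector
$(a_k)$. Then $\psi=\sum_{k\ge1}a_kh_k$ is standardized and $D_d\tod H(\psi)$. Under (G) the means converge too.

It remains to show that $\psi_d\to\psi$. The moments of $X_d$ tend to those of $Z$, so $\ell_{k,d}\to h_k$ coefficientwise.
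By Stirling's formula, the density $q_d$ of $Y_d$ tends to the density $q$ of $Z$ locally uniformly. So
$\ell_{k,d}(y+y^2/\sqrt{8d})\sqrt{q_d(y)}\to h_k(y)\sqrt{q(y)}$ pointwise. All of these functions have norm one, so the convergence
holds in $L^2(\real)$. For each $d$ they are orthonormal, and therefore $\psi_d\sqrt{q_d}\to\psi\sqrt q$ in $L^2(\real)$.
On a bounded interval we may divide by $\sqrt{q_d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:translate}]
By Lemma~\ref{lem:compact}, it is enough to treat a subsequence along which $\psi_{d_n'}$ tends to a standardized $\tilde\psi$.
On any bounded interval and for large $n$,
$$
\psi_{d_n'}(y)=a_n\psi_{d_n}(y+t_{d_n'}-t_{d_n})+b_n
$$
with $a_n=\sigma_{d_n}/\sigma_{d_n'}$ and constants $b_n$. Choose a bounded interval on which neither $\tilde\psi$ nor $\psi(t+\cdot)$
is almost everywhere constant. Comparing variances and means under the uniform distribution on that interval shows that
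$a_n\to a\in(0,\infty)$ and $b_n\to b\in\real$. So $\tilde\psi=a\psi(t+\cdot)+b$. As $\tilde\psi$ is standardized,
$V(t)=a^{-2}$ and $U(t)=-b/a$.

Every $t\in\real$ can be reached in this way, since $t_d\to\infty$ and $t_{d+1}-t_d\to0$. Taking $d_n'=d_n+1$ shows that the distance
from $\psi_d$ to $\psi_{d+1}$ tends to zero. A relatively compact sequence with that property has a connected set of limit points.
Finally, arguing along subsequences shows that $|\log(\sigma_{d'}/\sigma_d)|$ is bounded over large $d$ and $d'$ with
$|t_{d'}-t_d|\le1$. Hence $\log\sigma_d=O(t_d)$.
\end{proof}

\section{Solutions of $N(w)=\nu$}\label{sec:zeros}

For $\nu=N(\lambda)>1$, define the entire function
\begin{align}\label{eq:defq}
Q(w)=e^w-\nu\,\frac{e^w-1}w=\sum_{k\ge0}c_kw^k,\qquad c_k=\frac{k+1-\nu}{(k+1)!}.
\end{align}
Then $|c_k|\le\nu/k!$ and $Q(0)\ne0$. The zeros of $Q$ are the solutions of $N(w)=\nu$. They are also the nonzero solutions of
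$e^{-w}=1-w/\nu$.

\begin{lemma}\label{lem:zeros}
The zeros of $Q$ are simple, and $\lambda$ is the only real one. A nonreal zero $w=-t+iy$ has $0<t<|y|/2$ and
$2\pi n<|y|<2\pi n+\pi/2$ for some $n\ge1$. Any two nonreal zeros satisfy
$$
|\Re(w-w')|\le|\Im(w-w')|/(2\pi),
$$
and if they have the same modulus, then they are equal or conjugate.
\end{lemma}
\begin{proof}
A multiple zero would have $\nu e^{-w}=1$ and $w=\nu-1$, which is impossible because $e^{\nu-1}>\nu$.
The real zero is unique because $N$ is increasing. A nonreal zero satisfies
\begin{align}\label{eq:reim}
\nu e^t\cos y=\nu+t\quad\text{and}\quad\nu e^t\sin y=y .
\end{align}
The second equation gives $\sin y\ne0$ and $\nu e^t>1$. The first then gives $\nu e^t>\nu+t$. So the convex function
$\nu e^s-\nu-s$ and its derivative are both positive at $s=t$. This function is then positive for all $s\ge t$. It vanishes at $0$, so $t>0$.

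Now~\eqref{eq:reim} shows that $\cos|y|>0$, $\sin|y|>0$ and $\tan|y|=|y|/(\nu+t)<|y|$. This places $|y|$ in one of the stated intervals.
It also shows that $|y|=p(t)$, where $p(t)^2=\nu^2e^{2t}-(\nu+t)^2$. We have $p(t)\ge e^t-1-t$, which exceeds $2t$ for $t\ge\pi$.
Since $|y|>2\pi$, we get $t<|y|/2$ in all cases. Finally $pp'=\nu^2e^{2t}-(\nu+t)\ge p^2$. So $p$ is strictly increasing, with slope at least
$2\pi$ wherever $p\ge2\pi$. The last two claims follow.
\end{proof}

We will use this in the following form. The inclination of a line is its angle with the positive real axis, modulo $180^\circ$.

\begin{corollary}\label{cor:angles}
Let $\zeta$ be nonreal with $Q(\zeta^2)=0$, and let $\eta\ne\zeta$ have $Q(\zeta\eta)=0$ and $\zeta\eta\ne\lambda$.
Then the line through $\zeta$ and $\eta$ is not vertical. If $\zeta$ is in the first quadrant, then its inclination is between
$21^\circ$ and $55^\circ$. If also $|\zeta|^2=\lambda$, then $\arg\zeta<49^\circ$ and the inclination exceeds $31^\circ$.
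\end{corollary}
\begin{proof}
The number $\zeta$ is not purely imaginary, because $Q$ has no negative zeros. By conjugating or negating both $\zeta$ and $\eta$, we may take
$\zeta$ in the open first quadrant. Lemma~\ref{lem:zeros} gives $90^\circ<\arg\zeta^2<90^\circ+\arctan(1/2)$, so
$45^\circ<\arg\zeta<59^\circ$. The line through the two nonreal zeros $\zeta^2$ and $\zeta\eta$ is within $\arctan(1/(2\pi))<10^\circ$ of
vertical. Dividing by $\zeta$ shows that our inclination is within $10^\circ$ of $90^\circ-\arg\zeta$.

If $\zeta^2=-t+iy$ has modulus $\lambda<\nu$, then $e^t=|1-\zeta^2/\nu|<2$. So $\arctan(t/y)<\arctan(\log(2)/(2\pi))<7^\circ$ and
$\arg\zeta<49^\circ$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rigidity}}\label{sec:rigidity}

Put $v=U'$, which is not identically zero. By~\eqref{eq:hermite}, equation~\eqref{eq:poincare} is equivalent to
\begin{align}\label{eq:ode}
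\sum_{k\ge0}c_k\,v^{(k)}(t)^2=0\quad\text{for all $t\in\real$},
\end{align}
with $c_k$ from~\eqref{eq:defq}. If $\nu=1$, then $c_0=0$ and the other $c_k$ are positive, so~\eqref{eq:ode} says that $\psi$ is affine.
From here on $\nu>1$.

The functions in (ii) and (iii) have $v(t)=\Re(ce^{\zeta t})$ for some $c$. The left side of~\eqref{eq:ode} is then
$$
\tfrac12|ce^{\zeta t}|^2Q(|\zeta|^2)+\tfrac12\Re\bigl(c^2e^{2\zeta t}Q(\zeta^2)\bigr)=0 .
$$
For the converse we show that $v$ has exponential type, that its indicator diagram is a polygon constrained by the zeros of $Q$, and that
only points and certain vertical segments meet those constraints.

\subsection{Exponential type}

\begin{lemma}\label{lem:type}
If~\eqref{eq:poincare} holds, then $|U(z)|\le Ce^{C|z|}$ for $z\in\cplx$.
\end{lemma}
\begin{proof}
Let $b=\sqrt\nu$. We have $\sum_{k\ge1}U^{(k+1)}(t)^2/k!\le\nu V(t)$. By the Cauchy--Schwarz inequality, every partial sum of the series for $V$
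in~\eqref{eq:hermite} has a derivative of size at most $2bV$. So $V$ is locally Lipschitz with $|V'|\le2bV$, and $V(t)\le V(0)e^{2b|t|}$.
Since $|U'|\le\sqrt V$, we also get $|U(t)|\le Ce^{b|t|}$.

Write $Pg(z)=(2\pi)^{-1/2}\int_\real g(s)e^{-(z-s)^2/2}\rd s$ and take $g=\psi^2-\psi'^2/\nu$. On $\real$ we have $P|g|\le2V+U^2$, and
\eqref{eq:poincare} says that
$$
U^2=Pg .
$$
Both sides are entire, and $|Pg(t+iy)|\le e^{y^2/2}P|g|(t)$. Therefore
\begin{align}\label{eq:bootstrap}
|U(t+iy)|\le B\exp\Bigl(b|t|+\frac{y^2}{2T}\Bigr)\quad\text{for all $t,y\in\real$}
\end{align}
holds with $T=2$ and some $B<\infty$.

Suppose that~\eqref{eq:bootstrap} holds for some $T\ge2$. The function $z\mapsto\e(U(z+iZ))$ is entire. Its image under $P$ is $U$, by the mean
value property and the rotational symmetry of the Gaussian law on $\cplx$. So it equals $\psi$ almost everywhere on $\real$, and we use it to extend
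$\psi$ and $g$ to $\cplx$. A Gaussian integral gives
$$
|\psi(t+iy)|\le\sqrt2\,B\exp\Bigl(b|t|+\frac{y^2}{2(T-1)}\Bigr).
$$
Bounding $\psi'$ by Cauchy's estimate on circles of radius one, we get
$$
|g(t+iy)|\le4e^{2b}B^2\exp\Bigl(2b|t|+\frac{(|y|+1)^2}{T-1}\Bigr).
$$
Now move the path of integration in $Pg(t+iy)$ to the line $\Im s=\tilde y$, where $\tilde y=y(T-1)/(T+1)$. As $\e(e^{2b|Z|})\le2e^{2b^2}$,
$$
|U(t+iy)|^2\le8e^{2b+2b^2}B^2\exp\Bigl(2b|t|+\frac{(y-\tilde y)^2}2+\frac{(|\tilde y|+1)^2}{T-1}\Bigr).
$$
The last two terms in the exponent add up to
$$
\frac{y^2}{T+1}+\frac{2|y|}{T+1}+\frac1{T-1}\le\frac{y^2}{T+1}+\frac{y^2}{2(T+1)^2}+3\le\frac{y^2}{T+1/2}+3 .
$$
So~\eqref{eq:bootstrap} holds with $T+1/2$ in place of $T$ and $C_1B$ in place of $B$, where $C_1^2=8e^{2b+2b^2+3}$ does not depend on $T$.
After $n$ steps, $|U(t+iy)|\le BC_1^n\exp(b|t|+y^2/(4+n))$. We finish by taking $n=\lceil|y|\rceil$.
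\end{proof}

It follows that $v$ has exponential type. The series in~\eqref{eq:ode} then converges locally uniformly on $\cplx$, so that equation holds on all of $\cplx$.

\subsection{Contact sequences}

We use these facts from \citet[Chapters 2 and 5]{boas:1954}. Let $F\not\equiv0$ be entire of exponential type. It has $O(R)$ zeros in $|z|\le R$.
Its Borel transform is $\mathcal B_F(s)=\sum_{k\ge0}F^{(k)}(0)s^{-k-1}$. Its conjugate indicator diagram $I_F$ is the smallest compact convex set
outside which $\mathcal B_F$ is analytic, and it is not empty. Let $S_F(z)=\max_{\zeta\in I_F}\Re(\zeta z)$. By P\'olya's theorem,
\begin{align}\label{eq:polya}
\log|F(z)|\le S_F(z)+o(|z|)\quad\text{and}\quad\limsup_{R\to\infty}\frac{\log|F(R\omega)|}R=S_F(\omega),
\end{align}
the first uniformly as $|z|\to\infty$ and the second for every $\omega$ with $|\omega|=1$.

We say that $(z_n)$ is a \emph{contact sequence} for $F$ with slope $\zeta$ if $|z_n|\to\infty$, $F(z_n)\ne0$ and
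$$
\limsup_{n\to\infty}\frac1{|z_n|}\max_{|h|\le\delta|z_n|}\log\Bigl|\frac{e^{-\zeta h}F(z_n+h)}{F(z_n)}\Bigr|=o(\delta)\quad\text{as $\delta\downarrow0$}.
$$
A unit complex number $\omega$ \emph{exposes} $\zeta\in I_F$ if $\zeta$ is the only maximizer in the definition of $S_F(\omega)$. All but countably many
$\omega$ expose some point. If $\omega$ exposes $\zeta$, then $S_F(\omega+h)=\Re(\zeta(\omega+h))+o(|h|)$. So by~\eqref{eq:polya}, any sequence with
\begin{align}\label{eq:contact}
|z_n|\to\infty,\quad\frac{z_n}{|z_n|}\to\omega\quad\text{and}\quad\frac{\log|F(z_n)|}{|z_n|}\to\Re(\zeta\omega)
\end{align}
is a contact sequence with slope $\zeta$, and there is such a sequence on the ray through $\omega$.

\begin{lemma}\label{lem:contact}
Let $F$ and $G$ be nonzero entire functions of exponential type. Suppose that they have contact sequences $(z_n)$ and $(z_n')$ with slopes $\zeta$ and $\eta$,
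and that $z_n'/z_n\to1$. Then there are points $p_j$ such that, for each $k\ge0$,
$$
\frac{F^{(k)}(p_j)}{F(p_j)}\to\zeta^k\quad\text{and}\quad\frac{G^{(k)}(p_j)}{G(p_j)}\to\eta^k\quad\text{as $j\to\infty$}.
$$
Both ratios have size at most $C4^{-k}\sqrt{k!}$, uniformly in $j$ and $k$.
\end{lemma}
\begin{proof}
Let $R=|z_n|$ and let $\Sigma(p)=\sum_a|p-a|^{-2}$, summed with multiplicity over the zeros of $FG$. For $|p|\le2R$, the zeros with $|a|>4R$ contribute
$O(1/R)$. Remove discs of radius $R^{1/4}$ around the $O(R)$ other zeros. These have total area $O(R^{3/2})$, and the integral of $\Sigma$ over the
rest of $\{|p|\le2R\}$ is $O(R\log R)$. So $\Sigma\le R^{-1/2}$ on $\{|p|\le2R\}$, apart from a set of area $o(R^2)$.

Next, if $E$ is entire and $E(z)\ne0$, then
\begin{align}\label{eq:logder}
\frac1{\varrho^2}\int_{|p-z|\le2\varrho}\Bigl|\frac{E'(p)}{E(p)}\Bigr|\rd\mathrm{area}(p)\le\frac C\varrho\max_{|h|\le4\varrho}\log\Bigl|\frac{E(z+h)}{E(z)}\Bigr|
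\end{align}
with an absolute constant. To see this, let $M$ be the maximum of $\log|E|$ on the disc of radius $4\varrho$. The Poisson--Jensen formula writes
$M-\log|E|$ on that disc as a nonnegative harmonic function plus one Green's function for each zero. For each of these terms, the average size of its
gradient on the disc of radius $2\varrho$ is at most $C/\varrho$ times its value at $z$. This is a direct computation for a pole within $3\varrho$ of $z$,
and it follows from Harnack's inequality for the other terms. Summing gives~\eqref{eq:logder}.

Apply~\eqref{eq:logder} with $\varrho=\delta R$ to $e^{-\zeta z}F(z)$ at $z_n$ and to $e^{-\eta z}G(z)$ at $z_n'$. For large $n$, both domains of integration contain
the disc $|p-z_n|\le\delta R$. So the average of $|F'/F-\zeta|+|G'/G-\eta|$ on that disc is as small as we like, if $\delta$ is small and then $n$ is large.
By Markov's inequality and the first paragraph, for every $j$ there is a point $p_j$ at which
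$$
|F'/F-\zeta|+|G'/G-\eta|+\Sigma\le1/j .
$$

Hadamard's factorization, with the product taken over the zeros of $F$, gives
$$
\frac{F(p+h)}{F(p)}=e^{hF'(p)/F(p)}\prod_a\Bigl(1+\frac h{p-a}\Bigr)e^{-h/(p-a)}.
$$
Because $|(1+s)e^{-s}|\le e^{|s|^2/2}$, we get $|e^{-\zeta h}F(p_j+h)/F(p_j)|\le e^{(|h|+|h|^2)/j}$. These functions of $h$ equal $1$ at $h=0$, so by the theorems of
Montel and Liouville they tend to $1$ locally uniformly. That gives the limits. For $j\ge128$ and $k\ge1$, Cauchy's estimate on $|h|=8\sqrt k$ gives
$$
|F^{(k)}(p_j)/F(p_j)|\le\sqrt{k!}\,8^{-k}e^{k/2+C\sqrt k}\le C4^{-k}\sqrt{k!}.
$$
We discard the earlier $j$. The same argument applies to $G$.
\end{proof}

\subsection{The diagram is a polygon}

Let $I=I_v$. It is symmetric about the real axis because $v$ is real on $\real$. We count points and segments as polygons.

\begin{lemma}\label{lem:vertices}
The set $I$ is a polygon, and each vertex $\zeta$ has $Q(\zeta^2)=0$. If $\omega$ exposes $\zeta$ and $R_n\to\infty$ is any sequence, then $v$ has a contact
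sequence with slope $\zeta$ and $z_n/(R_n\omega)\to1$.
\end{lemma}
\begin{proof}
Let $\xi$ be the slope of any contact sequence for $v$, and use Lemma~\ref{lem:contact} with $F=G=v$. Dividing~\eqref{eq:ode} at $p_j$ by $v(p_j)^2$ gives
$Q(\xi^2)=0$ by dominated convergence. This applies to all exposed points of $I$, so there are finitely many of them. By Straszewicz's theorem, a compact
convex set is the closed convex hull of its exposed points. This proves the first claim.

Let $\omega$ expose $\zeta$, and put $a=\zeta-T\bar\omega$. Since $I$ is a polygon, we can take $T>0$ so large that $\zeta$ is the only point of $I$ farthest
from $a$. Let $F(z)=e^{-az}v(z)$, whose diagram is $I-a$. On the unit circle $S_F\le T$, with equality only at $\omega$. The function
$M(R)=\max_{|z|=R}\log|F(z)|$ is nondecreasing, and $\limsup M(R)/R=T$ by~\eqref{eq:polya}.

We claim that $M(R)/R\to T$. If not, there are $0<s'<s<T$ and $L_n\to\infty$ with $M(L_n)\le s'L_n$. We may choose $s$ outside the countable set
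$\{|\xi-a|:Q(\xi^2)=0\}$. Let $z_n$ maximize $\log|F(z)|-s|z|$ over $|z|\le L_n$. The maximum tends to infinity because $s<T$. Hence $|z_n|\to\infty$, and
$s|z_n|\le M(L_n)\le s'L_n$ for large $n$. So for $|h|\le(s/s'-1)|z_n|$, the point $z_n+h$ is in the disc over which we maximized, and
$$
\log\Bigl|\frac{F(z_n+h)}{F(z_n)}\Bigr|\le s(|z_n+h|-|z_n|)\le s\Re\Bigl(\frac{\bar z_nh}{|z_n|}\Bigr)+\frac{s|h|^2}{2|z_n|}.
$$
A subsequence on which $z_n/|z_n|$ converges is therefore a contact sequence for $v$, with a slope $\xi$ that has $|\xi-a|=s$. This contradicts the choice of $s$.

Now let $z_n$ maximize $|F|$ on $|z|=R_n$. Since $M(R_n)/R_n\to T$, the first part of~\eqref{eq:polya} forces $z_n/R_n\to\omega$. Also
$R_n^{-1}\log|v(z_n)|\to T+\Re(a\omega)=\Re(\zeta\omega)$. So~\eqref{eq:contact} holds for $v$.
\end{proof}

Fix a vertex $\zeta$ and put $G=v'-\zeta v$. Then
\begin{align}\label{eq:borel}
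\mathcal B_G(s)=(s-\zeta)\mathcal B_v(s)-v(0).
\end{align}
If $G\equiv0$, then $I=\{\zeta\}$. Otherwise~\eqref{eq:borel} shows that $I$ is the convex hull of $I_G$ and $\zeta$. In particular $I_G\subseteq I$, and $I_G$ contains all
the other vertices of $I$.

\begin{lemma}\label{lem:edges}
Suppose that $G\not\equiv0$. If $\omega$ exposes both $\zeta\in I$ and $\eta\in I_G$, then $\eta\ne\zeta$ and $Q(\zeta\eta)=0$.
Moreover every edge of $I$ at $\zeta$ contains a point $\eta\ne\zeta$ with $Q(\zeta\eta)=0$.
\end{lemma}
\begin{proof}
Take a contact sequence $R_n\omega$ for $G$ with slope $\eta$. By Lemma~\ref{lem:vertices}, we can apply Lemma~\ref{lem:contact} to $v$ and $G$. We have
$v^{(k)}-\zeta^kv=\sum_{m<k}\zeta^{k-1-m}G^{(m)}$. Subtracting $Q(\zeta^2)v^2=0$ from~\eqref{eq:ode} and dividing by $vG$ gives
$$
\sum_{k\ge1}c_k\Bigl(\frac{v^{(k)}}v+\zeta^k\Bigr)\sum_{m=0}^{k-1}\zeta^{k-1-m}\frac{G^{(m)}}G=0 .
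$$
At the points $p_j$ the $k$'th term is at most $Ck16^{-k}$ in size, because $|c_k|\le\nu/k!$, $|\zeta|^m\le C4^{-m}\sqrt{m!}$ and $m!(k-1-m)!\le k!$.
By dominated convergence,
$$
\sum_{k\ge1}c_k\zeta^k\sum_{m=0}^{k-1}\zeta^{k-1-m}\eta^m=0 .
$$
If $\eta=\zeta$, then the left side is $\zeta Q'(\zeta^2)$, which is not zero by Lemma~\ref{lem:zeros}. So $\eta\ne\zeta$, and the left side is
$Q(\zeta\eta)/(\eta-\zeta)$.

Now let $[\zeta,\zeta']$ be an edge. Choose a unit $\omega_0$ such that $\Re(\xi\omega_0)$ is maximized over $\xi\in I$ exactly on that edge. Let $\omega\to\omega_0$
through directions that expose $\zeta\in I$ and also expose a point of $I_G$. Only finitely many $\eta\in I$ have $Q(\zeta\eta)=0$, so one $\eta\ne\zeta$ occurs
infinitely often. In the limit, $\Re(\eta\omega_0)=S_G(\omega_0)\ge\Re(\zeta'\omega_0)$. So $\eta$ is on the edge.
\end{proof}

\subsection{The polygon is a point or a vertical segment}

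Suppose first that all vertices of $I$ are real. Then they belong to $\{\pm\sqrt\lambda\}$. There can be no edge, because $Q(\zeta\eta)=0$ with $\eta$ real forces
$\eta=\zeta$. So $I=\{\zeta\}$. If $G\not\equiv0$, then $I_G=\{\zeta\}$, contrary to Lemma~\ref{lem:edges}. Therefore $v'=\zeta v$. Since $U$ determines $\psi$, this is case (ii).

Otherwise, let $\zeta$ be a vertex with the largest imaginary part. It is not on either axis. Replacing $\psi(y)$ by $\psi(-y)$ reflects $I$ in the imaginary axis, so we
may take $\zeta$ in the first quadrant. The point $\zeta$ is a highest point of $I$, and $\bar\zeta\in I$ lies directly below it. So the edge that leaves $\zeta$ clockwise lies in
$$
\{\eta:\ \Re\eta\ge\Re\zeta,\ \ |\Im\eta|\le\Im\zeta\}.
$$
A line through $\zeta$ with inclination between $21^\circ$ and $55^\circ$ meets this set only at $\zeta$. By Lemma~\ref{lem:edges} and Corollary~\ref{cor:angles}, the edge
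must contain $\eta=\lambda/\zeta=(\lambda/|\zeta|^2)\bar\zeta$. The condition on $\Re\eta$ gives $\lambda\ge|\zeta|^2$, and the condition on $\Im\eta$ gives $\lambda\le|\zeta|^2$.
So $|\zeta^2|=\lambda$ and $N(\zeta^2)=\nu=N(|\zeta^2|)$. By Proposition~\ref{prop:exceptional}, $\zeta^2=w_n$ and $\nu=\nu_n^*$ for some $n$. The edge is $[\zeta,\bar\zeta]$, and
no point of $I$ lies to its right.

Suppose that $I$ is larger than this segment. The other edge at $\zeta$ does not contain $\lambda/\zeta=\bar\zeta$. By Lemma~\ref{lem:edges} and Corollary~\ref{cor:angles}, its
inclination is between $31^\circ$ and $55^\circ$, and $I$ lies on or below the line through it. The segments from $-\bar\zeta$ and from $-\sqrt\lambda$ to $\zeta$ have inclinations $0$ and
$(\arg\zeta)/2<25^\circ$. So these two points are above the line, and neither is in $I$.

Let $\xi$ be a leftmost vertex with $\Im\xi\ge0$, so that $\Re\xi<\Re\zeta<\sqrt\lambda$. If $\xi$ is real, then it is $-\sqrt\lambda$, which we have excluded. If not, then
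$[\xi,\bar\xi]$ is a vertical edge. By Lemma~\ref{lem:edges} and Corollary~\ref{cor:angles} it contains $\lambda/\xi$, and comparing real parts gives $|\xi|^2=\lambda$.
By Lemma~\ref{lem:zeros}, $\xi^2$ is $\zeta^2$ or $\bar\zeta^2$. So $\xi=-\bar\zeta$, which we have also excluded. We conclude that $I=[\zeta,\bar\zeta]$.

Finally, $I_G=[\eta,\bar\zeta]$ for some $\eta\in I$. A direction that exposes $\zeta\in I$ also exposes $\eta\in I_G$. By Lemma~\ref{lem:edges} and Corollary~\ref{cor:angles},
$\eta=\lambda/\zeta=\bar\zeta$. Then~\eqref{eq:borel} shows that $\mathcal B_v$ is analytic outside $\{\zeta,\bar\zeta\}$, with at most a simple pole at $\zeta$.
The same is true at $\bar\zeta$ by symmetry, and $\mathcal B_v$ vanishes at infinity. Hence $\mathcal B_v(s)=c/(s-\zeta)+\bar c/(s-\bar\zeta)$ for some $c$, and
$v(t)=2\Re(ce^{\zeta t})$ for real $t$. Since $U$ determines $\psi$, this is case (iii). \qed

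\end{document}
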